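\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\opt}{\epsilon_{\mathrm{opt}}}
\newcommand{\exc}{\epsilon_{\mathrm{exc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Select with Some Fear:\\ The Exact Price of Data-Dependent Mini-Batch Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much generalization can be lost when the mini-batches of Gradient Descent (GD) are chosen after looking at the data. Consider $L$-Lipschitz smooth convex losses, $n$ examples, batch size $m\le n/2$ and step sizes $\eta_t$. Every selection rule, even an adversarial one, has generalization error $\mc O\big(L^2\sqrt{\log(n/m)/n}\,\sum_t\eta_t\big)$ in every dimension, and some rule attains this rate. Data-independent rules are known to have worst-case error $\Theta(L^2\sum_t\eta_t/n)$, so the price of data dependence is a factor $\sqrt{n\log(n/m)}$. The same factor is exact for strongly-convex losses, and it suffices to extend the known nonconvex upper bound to all rules. For rules that optimize as well as full-batch GD, the best excess risk guarantee moves from $n^{-1/2}$ to $\tilde\Theta(n^{-1/3})$, and reordering the examples is enough to make one-pass Stochastic GD (SGD) overfit. The upper bounds follow from a sub-Gaussian form of the Sudakov--Fernique inequality, which gives dimension-free uniform convergence over all points that gradient steps can reach.
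\end{abstract}

\noindent\textbf{Keywords:} Generalization Error, Data Selection, Gaussian Width, Stochastic Convex Optimization

\section{Introduction}
Hardt, Recht and Singer \cite{hrs} showed that SGD on Lipschitz smooth convex losses has generalization error at most $2L^2H/n$, where $H=\sum_t\eta_t$ is the total step size. Nikolakakis, Karbasi and Kalogerias \cite{nkk} then proved that this rate holds, and is tight, for every batch schedule that is independent of the data. Within that class, a schedule can be chosen on the basis of optimization alone.

Many schedules designed to improve optimization fall outside that class. Self-paced learning \cite{kumar}, hard example mining \cite{ohem}, importance sampling \cite{zhao} and gradient-based reordering \cite{grab} all inspect the examples before selecting them, and so do data ordering attacks \cite{attack}. This leaves the question of whether a short training run generalizes \emph{however} its batches are chosen. We show that it does, at a slower rate that we identify. The results are listed below and in Table \ref{tab}. Throughout, $\ell\triangleq\log(9n/m)$.

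\begin{itemize}
\item For Lipschitz smooth convex losses, every selection rule has generalization error at most $11L^2H\sqrt{\ell/n}$ (Theorem \ref{thm:cu}). The bound involves neither the dimension nor the number of iterations, and a version of it holds with high probability for all schedules at once. It is tight up to a universal constant, including the logarithm, whenever $m\le n/2$ and $H\ge1/\beta$, where $\beta$ is the smoothness constant (Theorem \ref{thm:cl}).

\item Among rules that reduce the training loss as fast as full-batch GD, the best excess risk guarantee is $\tilde\Theta(n^{-1/3})$ at fixed smoothness, and $\tilde\Theta(n^{-1/4})$ when $\beta$ is large (Corollary \ref{cor:rate}). With the textbook step size, one pass of SGD in a data-dependent order can have optimization error $\mc O(n^{-1/2})$ and constant excess risk (Theorem \ref{thm:el}).

\item For strongly-convex losses the exact rate is $(L^2/\gamma)\sqrt{\ell/n}$, however long training continues (Theorems \ref{thm:su} and \ref{thm:sl}). We also give upper bounds for all rules on nonsmooth convex and on smooth nonconvex losses (Corollary \ref{cor:ns} and Theorem \ref{thm:nu}).

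\item The main step is geometric. Fix $n$ smooth convex functions and collect all points reachable with total step size $H$. There are $n^T$ trajectories of length $T$, and they can span exponentially many dimensions. We prove that this set nevertheless has Gaussian width $\mc O(LH\sqrt{\log n})$, as it would if the functions were linear (Theorem \ref{thm:width}).
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c||c|c|}
\hline
Problem class & Data-independent \cite{nkk} & All rules: upper & All rules: lower\\
\hline\hline
Convex & $L^2H/n$ & $L^2H\sqrt{\ell/n}$ & $L^2H\sqrt{\ell/n}$\\
\hline
Nonconvex & at most $L^2\Gamma/n$ & $L^2\Gamma\sqrt{\ell/n}$ & not determined\\
\hline
$\gamma$-strongly-convex & $L^2/(\gamma n)$ & $(L^2/\gamma)\sqrt{\ell/n}$ & $(L^2/\gamma)\sqrt{\ell/n}$\\
\hline
\end{tabular}
\caption{Worst-case generalization error for $L$-Lipschitz, $\beta$-smooth losses, up to universal constants. Here $\Gamma=\sum_t\eta_t\prod_{j>t}(1+\beta\eta_j)$. The last two columns are proved in this paper. The lower bounds assume $m\le n/2$ and the conditions of Theorems \ref{thm:cl} and \ref{thm:sl}.}
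\label{tab}
\end{table}

\subsection{Comparison with Prior Works}

\subsubsection{Failure of On-Average Stability}
The analyses in \cite{hrs,lei,nkk} bound the distance between the outputs on two data-sets that differ in one example. For data-dependent rules this distance need not decrease with $n$. Take $f(w,z)=-wz$ with $z$ uniform on $\{-1,1\}$, and at every step select an example equal to $\prod_jz_j$, if there is one. Except with exponentially small probability, the output is $H\prod_jz_j$. Resampling any one example flips its sign with probability $1/2$. The on-average stability is therefore about $H$, which gives a trivial bound. Our analysis does not compare two runs.

\subsubsection{Existing Guarantees for Adaptive Selection}
London \cite{london} treats adaptive sampling by combining stability with PAC-Bayes; see also \cite{zhou}. These bounds grow with the divergence between the law of the index sequence and a uniform prior. For a deterministic rule that divergence is $T\log n$, so the bounds are vacuous after one pass.

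The closest result is due to Park, \c{S}im\c{s}ekli and Erdogdu \cite{park}, who also study the set of all points that SGD can reach. For strongly-convex losses and a constant step size $\eta$, they cover this set by using the fact that a strict contraction forgets all but its last few steps. For small $\eta$ their bound scales as $\sqrt{\log^2n/(\eta\gamma n)}$. It diverges as $\eta\to0$ or $\gamma\to0$, and their extension to general smooth losses depends on the dimension in the worst case. Our bounds need no strict contraction and do not deteriorate for small steps. For full-batch GD on generalized linear models, Amir, Livni and Srebro \cite{als} prove uniform convergence near one fixed trajectory. An arbitrary schedule need not stay near any fixed trajectory.

\subsubsection{Uniform Convergence and Lower Bounds}
For convex losses, uniform convergence over a ball needs a sample size linear in the dimension, and empirical risk minimizers can overfit \cite{ssss,feldman,cly,burla}. Our results show that the reachable part of the ball behaves much better. The lower bounds for GD and SGD in \cite{akl,koren} exploit nonsmoothness. Ours use smooth losses, so the damage is caused by the schedule.

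Several ingredients come from earlier work. The hard loss in Theorem \ref{thm:el} adapts Feldman's packing construction \cite{feldman}. Theorem \ref{thm:eu} uses the Bregman decomposition of \cite{cly} and the self-bounding property of smooth losses \cite{sst}. Symmetrization over sample-dependent classes appears in \cite{cannon,foster}. Lemma \ref{lem:shift} is an elementary relative of the change of variables for monotone shifts of Gaussian measure \cite{uz}. The proof of Lemma \ref{lem:sf} combines it with a path known from work on the Kneser--Poulsen conjecture \cite{alexander,bc} and with the Maurey--Pisier use of Jensen's inequality along a path \cite{pisier}. We are not aware of an earlier statement of Lemma \ref{lem:sf} or Theorem \ref{thm:width}.

\subsection{Preliminaries}
Let $S=(z_1,\dots,z_n)$ and $S'=(z_1',\dots,z_n')$ be independent i.i.d.\ samples from a distribution $\mc D$. The parameter set $\mc W\subseteq\R^d$ is closed and convex, and it may be all of $\R^d$. It contains the initial point $w_1=0$, and $\Pi$ is the projection onto it. We assume that $f(0,z)$ is integrable, and write
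\[
R(w)\triangleq\E_{z\sim\mc D}f(w,z),\qquad R_S(w)\triangleq\frac1n\sum_{i=1}^nf(w,z_i),\qquad\Delta_S\triangleq R-R_S .
\]
The generalization error, optimization error and excess risk of an algorithm $A$ are
\[
\gen\triangleq\E\,\Delta_S(A(S)),\qquad\opt\triangleq\E\big[R_S(A(S))-\min_{\mc W}R_S\big],\qquad\exc\triangleq\E R(A(S))-\min_{\mc W}R .
\]
The last two are used only for bounded $\mc W$. Except in Corollary \ref{cor:ns}, we make the following assumption.

\begin{assumption}[Lipschitz and Smooth Loss]\label{ass}
For every $z$, the gradient $\nabla f(\cdot,z)$ is $\beta$-Lipschitz on $\R^d$ and has norm at most $L$ on $\mc W$.
\end{assumption}

The letters $c,C,n_0$ denote positive universal constants, and $g$ denotes a standard Gaussian vector. We use two classical facts \cite{blm}. The \emph{Sudakov--Fernique inequality} states that centered Gaussian processes with $\E(X_a-X_b)^2\le\E(X'_a-X'_b)^2$ for all $a,b$ satisfy $\E\sup X\le\E\sup X'$. \emph{Gaussian concentration} states that $\E e^{\theta(F(g)-\E F(g))}\le e^{\theta^2\sigma^2/2}$ for every $\sigma$-Lipschitz $F$ and every $\theta\in\R$.

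\subsection{Gradient Descent with Data-Dependent Batch Schedules}
Let $\mc P_{N,m}$ be the set of probability vectors in $\R^N$ whose entries are at most $1/m$. It contains the uniform weights on any batch of $m$ or more distinct examples. Put $\nabla f_p(w)\triangleq\sum_ip_i\nabla f(w,z_i)$. The largest allowed step size is $\bar\eta\triangleq2/(\beta+\gamma)$ for $\gamma$-strongly-convex losses, where $\gamma=0$ is the convex case.

\begin{definition}[Class of Algorithms]
An algorithm in $\mc A_m(H)$ computes
\begin{equation}\label{eq:alg}
w_{t+1}=\Pi\big(w_t-\eta_t\nabla f_{p_t}(w_t)\big),\qquad t=1,\dots,T,
\end{equation}
with $p_t\in\mc P_{n,m}$, $\eta_t\in[0,\bar\eta]$ and $\sum_t\eta_t\le H$, and returns a convex combination of its iterates. The batches $p_t$, the step sizes, the finite horizon $T$ and the output weights are arbitrary measurable functions of $S$ and of independent randomness.
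\end{definition}

We seek the best guarantee valid for the whole class, that is, the supremum of $|\gen|$ over algorithms and learning problems. Our lower bounds therefore exhibit one bad rule. They do not assert that every data-dependent rule is bad.

\subsection{Reachable Sets and Gaussian Width}
\begin{definition}[Reachable Set]
Fix a sequence $U$ of $N\ge m$ examples. A pair $(w,h)$ is reachable if it is obtained from $(0,0)$ by finitely many operations of the following two kinds.
\begin{itemize}
\item Step: from $(w,h)$, form $\big(\Pi(w-\eta\nabla f_p(w)),\,h+\eta\big)$ with $p\in\mc P_{N,m}$ and $\eta\in[0,\bar\eta]$.
\item Average: form a convex combination of pairs already obtained.
\end{itemize}
The set $\mc K_H(U)$ consists of all $w$ such that $(w,h)$ is reachable for some $h\le H$.
\end{definition}

Every algorithm in $\mc A_m(H)$ returns a point of $\mc K_H(S)$. So do local SGD and gossip SGD, with any data-dependent choice of participants and mixing weights, provided the step sizes along each chain of updates sum to at most $H$. Induction gives $\|w\|\le LH$ on $\mc K_H(U)$. Reachable points depend continuously on the parameters of the operations, so all suprema below may be taken over countable sets and are measurable.

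The Gaussian width of $\mc K\subseteq\R^d$ is $\omega(\mc K)\triangleq\E\sup_{w\in\mc K}\ip gw$. It takes the place of stability in our analysis.

\begin{lemma}[Generalization from Width]\label{lem:transfer}
Let $f(\cdot,z)$ be $L$-Lipschitz on $\mc W$. Let $\mc K(U)\subseteq\mc W$ be sets that do not depend on the order of $U$ and can only grow when examples are appended to $U$. Suppose that, for all $U$ of length $2n$, we have $\omega(\mc K(U))\le\bar\omega$ and $\|w\|\le r$ on $\mc K(U)$. Then every algorithm with $A(S)\in\mc K(S)$ satisfies $|\gen|\le\sqrt{2\pi/n}\,L\bar\omega$. Moreover, with probability at least $1-\delta$,
\[
\sup_{w\in\mc K(S)}|\Delta_S(w)-\Delta_S(0)|\le\sqrt{2\pi/n}\,L\Big(\bar\omega+r\sqrt{2\log(2/\delta)}\Big).
\]
\end{lemma}
\begin{proof}
Since $\E\Delta_S(0)=0$, we may subtract $f(0,z)$ from the loss and assume $f(0,z)=0$. Let $\phi_i(w)=f(w,z_i')-f(w,z_i)$ and $\mc K=\mc K(S,S')\supseteq\mc K(S)$. For convex nondecreasing $\Psi$ and independent random signs $\sigma_i$,
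\[
\E\Psi\Big(\sup_{\mc K(S)}\Delta_S\Big)\le\E\Psi\Big(\sup_{\mc K}\frac1n\sum_i\phi_i\Big)=\E\Psi\Big(\sup_{\mc K}\frac1n\sum_i\sigma_i\phi_i\Big)\le\E\Psi(M),
\]
where $M=\frac{\sqrt{\pi/2}}n\sup_{\mc K}\sum_ig_i\phi_i$. Both inequalities follow from Jensen's inequality, the second with $g_i=\sigma_i|g_i|$ and $\E|g_i|=\sqrt{2/\pi}$. The equality holds because exchanging $z_i$ and $z_i'$ leaves $\mc K$ unchanged.

Condition on $(S,S')$. Each $\phi_i$ is $2L$-Lipschitz, so Sudakov--Fernique gives $\E_gM\le\sqrt{2\pi/n}\,L\bar\omega$. Since $|\phi_i|\le2Lr$ on $\mc K$, the variable $M$ is a $\sqrt{2\pi/n}\,Lr$-Lipschitz function of $g$. The same statements hold with $-\Delta_S$ in place of $\Delta_S$. Take $\Psi(x)=x$ for the first claim. For the second, take $\Psi(x)=e^{\theta x}$ and apply Gaussian concentration and Markov's inequality.
\end{proof}

\section{Uniformity over All Selection Rules}
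By Sudakov--Fernique, one nonexpansive map cannot increase the width of a set. A selection rule, however, chooses among $N$ maps, so we must control the largest of $N$ increments. This requires a tail bound. Gaussian concentration gives tails at the scale of the radius of the set, which is far too large. We obtain tails at the scale of a single step.

In this section $a$ and $b$ range over a finite ordered index set, and the $c_a$ are real numbers.

\begin{lemma}[Monotone Shifts]\label{lem:shift}
Let $x_a,v_a\in\R^d$ satisfy $\|v_a\|\le r$ and $\ip{v_a-v_b}{x_a-x_b}\le0$ for all $a,b$. Let $a(g)$ be the first maximizer of $\ip g{x_a}+c_a$. Then for all $\theta\ge0$,
\[
\E\exp\big(\theta\ip g{v_{a(g)}}\big)\le e^{\theta^2r^2/2}.
\]
\end{lemma}
\begin{proof}
Discard each index whose pair $(x_a,c_a)$ repeats an earlier one, as it is never selected. Let $C_a$ be the set of $g$ for which $a$ is the unique maximizer. These sets partition $\R^d$ up to finitely many hyperplanes.

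The translates $C_a-\theta v_a$ are pairwise disjoint. Indeed, if $g\in C_a$ and $g'\in C_b$ with $a\ne b$, then adding the two optimality inequalities gives $\ip{g-g'}{x_a-x_b}>0$. The equality $g-\theta v_a=g'-\theta v_b$ would make this inner product equal to $\theta\ip{v_a-v_b}{x_a-x_b}\le0$. Writing $\varphi$ for the Gaussian density, we obtain
\[
1\ge\sum_a\int_{C_a}\varphi(g-\theta v_a)\,dg=\E\exp\Big(\theta\ip g{v_{a(g)}}-\frac{\theta^2}2\|v_{a(g)}\|^2\Big).
\]
The claim follows from $\|v_{a(g)}\|\le r$.
\end{proof}

\begin{lemma}[Sub-Gaussian Sudakov--Fernique Inequality]\label{lem:sf}
Let $x_a,y_a\in\R^d$ satisfy $\|y_a-y_b\|\le\|x_a-x_b\|$ and $\|y_a-x_a\|\le r$ for all $a,b$. Then
\[
Y\triangleq\max_a\{\ip g{y_a}+c_a\}-\max_a\{\ip g{x_a}+c_a\}
\]
satisfies $\E e^{\theta Y}\le e^{\pi^2\theta^2r^2/8}$ for all $\theta\ge0$.
\end{lemma}
\begin{proof}
Join $(x_a,0)$ to $(y_a,0)$ in $\R^{2d}$ by the semicircle
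\[
x_a(s)=\Big(\frac{x_a+y_a}2+\cos s\,\frac{x_a-y_a}2,\ \sin s\,\frac{x_a-y_a}2\Big),\qquad s\in[0,\pi].
\]
Its speed is at most $r/2$. Expanding the square shows that $\|x_a(s)-x_b(s)\|^2$ is a constant plus $\frac12\cos s\,(\|x_a-x_b\|^2-\|y_a-y_b\|^2)$. This is nonincreasing in $s$, so $\ip{x_a'(s)-x_b'(s)}{x_a(s)-x_b(s)}\le0$.

Extend $g$ to a standard Gaussian vector $\bar g\in\R^{2d}$ and set $F(s)=\max_a\{\ip{\bar g}{x_a(s)}+c_a\}$. The function $F$ is Lipschitz. Wherever it is differentiable, $F'(s)=\ip{\bar g}{x_a'(s)}$ for every maximizer $a$. Since $Y=\int_0^\pi F'(s)\,ds$, Jensen's inequality and Lemma \ref{lem:shift}, applied at each $s$, give
\[
\E e^{\theta Y}\le\frac1\pi\int_0^\pi\E e^{\pi\theta F'(s)}\,ds\le e^{\pi^2\theta^2r^2/8}.\qedhere
\]
\end{proof}

\subsection{Growth Recursion for the Gaussian Width}
\begin{lemma}[Growth Recursion]\label{lem:growth}
Let $w_a\in\R^d$, and let $G_1,\dots,G_N$ be $\rho$-Lipschitz maps with $\|G_i(w_a)-\rho w_a\|\le r$ for all $i,a$, where $r>0$. There is a random variable $Y=Y(g)$ such that, for all $a$ and all $p\in\mc P_{N,m}$,
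\[
\Big\langle g,\sum_ip_iG_i(w_a)\Big\rangle+c_a\le\max_b\{\rho\ip g{w_b}+c_b\}+Y .
\]
It satisfies $\P(Y\ge\frac\pi2rs)\le\frac Nme^{-s^2/2}$ for $s>0$, and $\E Y\le\frac\pi2r\sqrt{2\log(N/m)}$.
\end{lemma}
\begin{proof}
Let $Y_i$ be the variable of Lemma \ref{lem:sf} for $x_a=\rho w_a$ and $y_a=G_i(w_a)$. Then $Y=\max_p\sum_ip_iY_i$ satisfies the displayed inequality. By convexity and $p_i\le1/m$, we have $e^{\theta Y}\le\frac1m\sum_ie^{\theta Y_i}$. Hence $\E e^{\theta Y}\le\frac Nme^{\pi^2\theta^2r^2/8}$. The two estimates follow from the inequalities of Markov and Jensen after optimizing over $\theta$.
\end{proof}

For prescribed step sizes, this lemma can be applied once per iteration. The next proof applies it only once, to the whole reachable set, which also handles data-dependent step sizes and averaging. The idea is that the best reachable point in direction $g$ must improve on its own predecessor, and a large improvement is unlikely.

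\begin{theorem}[Width of the Reachable Set]\label{thm:width}
Let $U$ consist of $2n$ examples. If the losses are convex, then $\omega(\mc K_H(U))\le4LH\sqrt\ell$. If they are $\gamma$-strongly-convex with $\gamma>0$, then $\|w\|\le L/\gamma$ on $\mc K_\infty(U)$ and $\omega(\mc K_\infty(U))\le6L\sqrt\ell/\gamma$.
\end{theorem}
\begin{proof}
We treat all $\gamma\ge0$ together. Put $G_i(w)=w-\bar\eta\nabla f(w,z_i)$ and $\rho=1-\bar\eta\gamma$. Each $G_i$ is $\rho$-Lipschitz \cite{nesterov}. With $\tau=\eta/\bar\eta\in[0,1]$,
\begin{equation}\label{eq:mix}
w-\eta\nabla f_p(w)=(1-\tau)w+\tau\sum_ip_iG_i(w).
\end{equation}
If $\gamma>0$, then $\|G_i(w)\|\le\rho\|w\|+\bar\eta L$. Hence steps and averages preserve the ball of radius $L/\gamma$. Every reachable $w$ therefore satisfies
\[
\|G_i(w)-\rho w\|=\bar\eta\|\nabla f(w,z_i)-\gamma w\|\le k\bar\eta L,
\]
where $k=1$ if $\gamma=0$ and $k=2$ if $\gamma>0$.

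It suffices to bound the width of finite subsets. Consider a finite list of pairs $(w_a,h_a)$ that starts with $(0,0)$, in which every later entry is a step or an average formed from earlier entries. Fix $s>0$. Set $\lambda=(1+\pi/2)Ls$ if $\gamma=0$, and $\lambda=0$ if $\gamma>0$. Define
\[
\Phi=\max_a\{\ip g{w_a}-\lambda h_a\},
\]
and let $a^*$ be the first maximizer. Let $Y$ be given by Lemma \ref{lem:growth} with $c_a=-\lambda h_a$ and $r=k\bar\eta L$. Since $\rho=1$ or $\lambda=0$, the maximum on the right side of that lemma equals $\rho\Phi$.

\emph{Projections.} If entry $a$ is a step, let $y_a$ be the point before projection. Set $v_a=(w_a-y_a)/\|w_a-y_a\|$ when $a$ is a step and $w_a\ne y_a$, and set $v_a=0$ otherwise. The optimality condition for the projection gives $\ip{v_a}{w_a-w_b}\le0$ for all $a,b$. So Lemma \ref{lem:shift} applies with $x_a=w_a$, and $V=\ip g{v_{a^*}}$ satisfies $\P(V\ge s)\le e^{-s^2/2}$.

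\emph{The last step.} Suppose that $\Phi>0$. Then $a^*$ is not the initial entry. It is neither an average nor a step of size zero, since in those cases an earlier entry would also be a maximizer. So it is a step of size $\eta>0$ from an earlier entry, and $\|w_{a^*}-y_{a^*}\|\le\eta L$. By \eqref{eq:mix} and Lemma \ref{lem:growth},
\[
\Phi=\ip g{y_{a^*}}-\lambda h_{a^*}+\|w_{a^*}-y_{a^*}\|V\le(1-\tau)\Phi+\tau(\rho\Phi+Y)-\lambda\eta+\eta LV_+ .
\]
Using $\tau(1-\rho)=\eta\gamma$ and dividing by $\eta$, we find that
\begin{equation}\label{eq:key}
\Phi>0\quad\Longrightarrow\quad\gamma\Phi+\lambda\le Y/\bar\eta+LV_+ .
\end{equation}

\emph{Conclusion.} Let $Q=2n/m+1$. With probability at least $1-Qe^{-s^2/2}$, the quantity $Y/\bar\eta+LV_+$ is strictly less than $(1+k\pi/2)Ls$. If $\gamma=0$, this threshold is $\lambda$, so \eqref{eq:key} forces $\Phi\le0$. Then
\[
\max_{a:\,h_a\le H}\ip g{w_a}\le(1+\pi/2)LHs .
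\]
If $\gamma>0$, then \eqref{eq:key} gives $\max_a\ip g{w_a}\le(1+\pi)Ls/\gamma$. A nonnegative variable $M$ with $\P(M>s)\le Qe^{-s^2/2}$ for all $s>0$ has $\E M^2\le2\log(eQ)\le2\ell$. The theorem follows because $(1+\pi/2)\sqrt2<4$ and $(1+\pi)\sqrt2<6$.
\end{proof}

\section{Convex Loss}
Let $\mc C^L_\beta$ be the class of learning problems $(f,\mc D,\mc W)$, in any dimension, whose losses are convex and satisfy Assumption \ref{ass}.

\begin{theorem}[Generalization Error Upper Bound---Convex Loss]\label{thm:cu}
For every problem in $\mc C^L_\beta$, every $m\le n$ and every algorithm in $\mc A_m(H)$,
\[
|\gen|\le11L^2H\sqrt{\frac{\log(9n/m)}n}.
\]
Moreover, with probability at least $1-\delta$, all $w\in\mc K_H(S)$ satisfy
\[
|\Delta_S(w)-\Delta_S(0)|\le\frac{L^2H}{\sqrt n}\Big(11\sqrt\ell+4\sqrt{\log(2/\delta)}\Big).
\]
\end{theorem}
\begin{proof}
The set $\mc K_H(U)$ does not depend on the order of $U$. It grows with $U$, because new examples can be given weight zero. By Theorem \ref{thm:width}, Lemma \ref{lem:transfer} applies with $\bar\omega=4LH\sqrt\ell$ and $r=LH$.
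\end{proof}

This rate is attained by a rule that selects one batch and reuses it.

\begin{theorem}[Generalization Error Lower Bound---Convex Loss]\label{thm:cl}
Fix $L,\beta>0$, a batch size $m\le n/2$, and step sizes $\eta_t\le2/\beta$ with $H=\sum_t\eta_t\ge1/\beta$. There are an unconstrained problem in $\mc C^L_\beta$ and a deterministic rule, using batches of $m$ distinct examples, whose final iterate satisfies
\[
\gen\ge cL^2H\sqrt{\frac{\log(9n/m)}n}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Smoothness enters Theorem \ref{thm:cu} only through the limit on the step size, and it can be removed at a small cost.

\begin{corollary}[Nonsmooth Loss]\label{cor:ns}
Let the losses be convex and $L$-Lipschitz on $\R^d$. Run \eqref{eq:alg} with arbitrary subgradients and any data-dependent rule such that $\eta_t\le\eta$ and $\sum_t\eta_t\le H$. Then $|\gen|\le11L^2H\sqrt{\ell/n}+6L^2\sqrt{\eta H}$.
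\end{corollary}
\begin{proof}
The Moreau envelope $\tilde f(u,z)=\min_x\{f(x,z)+\|x-u\|^2/(2\eta)\}$ is convex, $L$-Lipschitz and $1/\eta$-smooth. Its gradient at $u$ is a subgradient of $f(\cdot,z)$ at a point within distance $\eta L$ of $u$. By monotonicity of subgradients, every $\zeta\in\partial f(w,z)$ satisfies $\ip{\zeta-\nabla\tilde f(u,z)}{w-u}\ge-2\eta L^2$.

Let $u_t$ be the iterates for $\tilde f$ under the same realized batches and step sizes. Then
\[
\|w_{t+1}-u_{t+1}\|^2\le\|w_t-u_t\|^2+4\eta_t\eta L^2+4\eta_t^2L^2 .
\]
So the output lies within $L\sqrt{8\eta H}$ of the reachable set of $\tilde f$. Apply Lemma \ref{lem:transfer} to that set and the loss $f$, and use the fact that $\Delta_S$ is $2L$-Lipschitz.
\end{proof}

For a constant step size and $T\le n/\ell$, this bound is $\mc O(L^2\eta\sqrt T)$, the same order as the bound of \cite{bassily} for data-independent sampling.

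\subsection{Excess Risk}
A selection rule can fail simply by not optimizing. We now ask what is guaranteed when it does optimize. The resulting bound improves on the sum of $\opt$ and the bound of Theorem \ref{thm:cu}.

\begin{theorem}[Excess Risk Upper Bound]\label{thm:eu}
Let $\mc W$ have diameter at most $D$, and put $r=LH\sqrt{\ell/n}$. For every problem in $\mc C^L_\beta$ and every algorithm in $\mc A_m(H)$,
\[
\exc\le2\opt+C\Big(\frac{LD}{\sqrt n}+\min\{Lr,\beta r^2\}\Big).
\]
\end{theorem}

The matching lower bound uses all examples equally often. Let $m\le n/2$ divide $n$, and let $T$ be a multiple of $n/m$. An \emph{ordered run} arranges the examples in some order and cuts the list into consecutive batches of size $m$. It takes $Tm/n$ steps of size $H/T$ on each batch in turn, and returns $\bar w=\frac1T\sum_{t=1}^Tw_t$.

\begin{theorem}[Excess Risk Lower Bound]\label{thm:el}
Fix $L,\beta,D,H>0$, $n\ge n_0$, and $m,T$ as above. Put $r_0=\min\{D,LH/\sqrt n\}$. There are a problem in $\mc C^L_\beta$, with $d=n$ and diameter $D$, and a data-dependent order for which the ordered run satisfies
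\[
\opt\le\frac{LD}{\sqrt n}\qquad\text{and}\qquad\exc\ge c\min\{Lr_0,\beta r_0^2\}.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:excess}. As an example, take $m=1$, $T=n$, $\beta=L/D$ and step size $D/(L\sqrt n)$. The ordered run is then classical one-pass SGD, whose excess risk is at most $LD/\sqrt n$ under any data-independent order \cite{njls}. Theorem \ref{thm:el} gives an order under which the optimization error is at most $LD/\sqrt n$ and the excess risk is at least $cLD$.

Retuning the step sizes repairs only part of this loss. Let $\mc E(H)$ be the supremum of $\exc$ over all problems in $\mc C^L_\beta$ of diameter at most $D$ and all algorithms in $\mc A_m(H)$ that achieve $\opt\le D^2/H+LD/\sqrt n$ on the problem. Full-batch GD with a constant step size at most $1/\beta$ always meets this requirement. If only data-independent rules were allowed, the stability bound $2L^2H/n$ would give $\inf_H\mc E(H)=\mc O(LD/\sqrt n)$.

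\begin{corollary}[Optimal Rate under Arbitrary Selection]\label{cor:rate}
Let $\kappa=\beta D/L\ge1$ and $n\ge n_0$, and let $m\le n/2$ divide $n$. Define $\varepsilon(x)=\min\{(\kappa/x)^{1/3},x^{-1/4}\}$. Then
\[
cLD\,\varepsilon(n)\le\inf_{H>0}\mc E(H)\le CLD\,\varepsilon(n/\ell).
\]
\end{corollary}
\begin{proof}
For the upper bound, put $x=n/\ell$, $\varepsilon=\varepsilon(x)$ and $H=D/(L\varepsilon)$ in Theorem \ref{thm:eu}. Then $D^2/H=LD\varepsilon$, $n^{-1/2}\le\varepsilon$, and
\[
\min\{Lr,\beta r^2\}=LD\min\Big\{\frac1{\varepsilon\sqrt x},\frac\kappa{\varepsilon^2x}\Big\}\le LD\varepsilon .
\]
For the lower bound, put $\varepsilon=\varepsilon(n)\le1$. If $H\le D/(L\varepsilon)$, take $\mc W=[0,D]$ and $f(w,z)=-\alpha w$ with $\alpha=\min\{L,D/(2H)\}$. Every output is at most $D/2$, so $\exc\ge\alpha D/2\ge LD\varepsilon/4$, while $\opt\le\alpha D\le D^2/H$. If $H>D/(L\varepsilon)$, use Theorem \ref{thm:el} with $T\ge\beta H$. Here $r_0\ge D\min\{1,1/(\varepsilon\sqrt n)\}$. The relations $\varepsilon^2\le n^{-1/2}$, $\varepsilon^3\le\kappa/n$ and $\varepsilon\le1\le\kappa$ give $\min\{Lr_0,\beta r_0^2\}\ge LD\varepsilon$.
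\end{proof}

\section{Nonconvex Loss}
Without convexity the gradient maps can expand distances, and the width grows by the same factors as the stability bound of \cite{nkk}.

\begin{theorem}[Generalization Error Upper Bound---Nonconvex Loss]\label{thm:nu}
Under Assumption \ref{ass}, fix positive step sizes $\eta_1,\dots,\eta_T$ and let $\Gamma=\sum_t\eta_t\prod_{j>t}(1+\beta\eta_j)$. For every data-dependent choice of $p_t\in\mc P_{n,m}$, the final iterate of \eqref{eq:alg} satisfies
\[
|\gen|\le12L^2\Gamma\sqrt{\ell/n}.
\]
If $\eta_t\le\alpha/(\beta t)$, then $\Gamma\le(eT)^\alpha/\beta$.
\end{theorem}
\begin{proof}
Given $2n$ examples, let $\mc K^t$ be the set of all possible values of $w_t$. Put $H_t=\sum_{j\le t}\eta_j$, $\rho_t=1+\beta\eta_t$ and $\Lambda_t=\prod_{j\le t}\rho_j$. The maps $G_i(w)=w-\eta_t\nabla f(w,z_i)$ are $\rho_t$-Lipschitz. On $\mc K^t$ we have $\|w\|\le LH_{t-1}$, so $\|G_i(w)-\rho_tw\|\le\eta_tL(1+\beta H_{t-1})$. By Sudakov--Fernique, projection does not increase width. Lemma \ref{lem:growth} with $c_a=0$ therefore gives
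\[
\omega(\mc K^{t+1})\le\rho_t\,\omega(\mc K^t)+\frac\pi2\sqrt{2\ell}\,L\eta_t(1+\beta H_{t-1}).
\]
Since $\beta\eta_t/\Lambda_t=1/\Lambda_{t-1}-1/\Lambda_t$,
\[
\sum_t\frac{\beta\eta_tH_{t-1}}{\Lambda_t}=\sum_j\eta_j\sum_{t>j}\Big(\frac1{\Lambda_{t-1}}-\frac1{\Lambda_t}\Big)\le\sum_j\frac{\eta_j}{\Lambda_j}=\frac\Gamma{\Lambda_T}.
\]
Solving the recursion yields $\omega(\mc K^{T+1})\le\pi\sqrt{2\ell}\,L\Gamma$. Lemma \ref{lem:transfer} gives the first claim because $2\pi^{3/2}<12$. The second follows from $\Gamma=(\Lambda_T-1)/\beta$.
\end{proof}

\section{Strongly-Convex Loss}
Let $\mc{SC}^L_{\beta,\gamma}$ consist of the problems in $\mc C^L_\beta$ whose losses are $\gamma$-strongly-convex. Recall that the gradient bound is required only on $\mc W$. For this class no limit on the training time is needed.

\begin{theorem}[Generalization Error Upper Bound---Strongly-Convex Loss]\label{thm:su}
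For every problem in $\mc{SC}^L_{\beta,\gamma}$ and every algorithm in $\mc A_m(\infty)$,
\[
|\gen|\le\frac{16L^2}\gamma\sqrt{\frac\ell n}.
\]
With probability at least $1-\delta$, all $w\in\mc K_\infty(S)$ satisfy $|\Delta_S(w)-\Delta_S(0)|\le\frac{L^2}{\gamma\sqrt n}\big(16\sqrt\ell+4\sqrt{\log(2/\delta)}\big)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:width}, Lemma \ref{lem:transfer} applies with $\bar\omega=6L\sqrt\ell/\gamma$ and $r=L/\gamma$.
\end{proof}

\begin{theorem}[Generalization Error Lower Bound---Strongly-Convex Loss]\label{thm:sl}
Fix $L>0$, $\beta\ge2\gamma>0$, $m\le n/2$, and step sizes $\eta_t\le2/(\beta+\gamma)$ with $\sum_t\eta_t\ge1/\gamma$. There are a problem in $\mc{SC}^L_{\beta,\gamma}$ and a deterministic rule, using batches of $m$ distinct examples, whose final iterate satisfies $\gen\ge c(L^2/\gamma)\sqrt{\ell/n}$.
\end{theorem}

The proof is in Appendix \ref{app:lower}.

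\section{Conclusion}
On Lipschitz smooth convex losses, the total step size controls generalization under every batch schedule. Allowing the schedule to depend on the data costs a factor $\sqrt{n\log(n/m)}$ in the worst case. The training loss alone is therefore no longer a sufficient criterion for choosing a schedule, since two rules that optimize equally well can have very different excess risk. We have not determined the sharp rate for nonconvex losses, for batch sizes between $n/2$ and $n$, or for rules that must use every example once in each of many epochs.

\appendix
\section{Lower Bounds on the Generalization Error}\label{app:lower}
All our constructions use the Huber function
\begin{equation}\label{eq:psi}
\psi(s)\triangleq\min_{u\ge0}\Big\{\frac L3u+\frac\beta4(s-u)^2\Big\}\ \ge\ \min\Big\{\frac{\beta s^2}4,\frac{Ls}6\Big\},\qquad s\ge0 .
\end{equation}
For a nonempty closed convex set $V$, the function $\psi(\dist(\cdot,V))$ is a Moreau envelope of $\frac L3\dist(\cdot,V)$. It is therefore convex, $L/3$-Lipschitz and $\beta/2$-smooth. It vanishes on $V$, and so does its gradient.

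\subsection{Proof of Theorems \ref{thm:cl} and \ref{thm:sl}}
Take $\gamma=0$ for Theorem \ref{thm:cl}. Let $d=2$ if $n/m<32$, and $d=\lfloor n/m\rfloor$ otherwise. An example is a pair $z=(a,\xi)$, where the class $a\in[d]$ and the vector $\xi\in\{0,1\}^d$ are independent and uniform. Superscripts denote coordinates. Define
\[
f(w,z)=\frac\gamma2\|w\|^2-\frac L3w^a+\psi(\dist(w,V_z)),\qquad V_z=\{w:\ w^k=0\text{ for all }k\ne a\text{ with }\xi^k=1\}.
\]
Let $\mc W=\R^d$ if $\gamma=0$, and let $\mc W$ be the centered ball of radius $L/(3\gamma)$ otherwise. Each of the three terms has gradient norm at most $L/3$ on $\mc W$. The smoothness constant is at most $\gamma+\beta/2\le\beta$.

\paragraph{The rule.} Let $n_k$ be the number of examples of class $k$, and put
\[
F=\{k:\ n_k\ge n/d\},\qquad X_k=\sum_{i:\,a_i\ne k}(1-2\xi_i^k).
\]
The set $F$ is nonempty. The rule selects the first $k\in F$ that maximizes $X_k$ over $F$, and uses the first $m$ examples of class $k$ at every step. These exist because $n/d\ge m$.

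The $k$-th axis lies in $V_z$ for each selected example. Hence $w_{t+1}=(1-\gamma\eta_t)w_t+\eta_t\frac L3e_k$, no projection occurs, and
\[
w_{T+1}=se_k,\qquad s=\frac{Lh}3,\qquad h=\sum_t\eta_t\prod_{j>t}(1-\gamma\eta_j).
\]
If $\gamma=0$, then $h=H$. Otherwise $h=(1-\prod_t(1-\gamma\eta_t))/\gamma\ge1/(2\gamma)$. In both cases $\beta h\ge1$, so \eqref{eq:psi} gives $\psi(s)\ge L^2h/36$. It remains to prove $\gen\ge cL^2h\sqrt{\ell/n}$.

\paragraph{The gap.} We have $f(se_k,z)=\frac\gamma2s^2-\frac{Ls}3\mathbf 1_{a=k}+\psi(s)\xi^k\mathbf 1_{a\ne k}$. Therefore
\begin{equation}\label{eq:gap}
\Delta_S(se_k)=\Big(\frac{Ls}3+\frac{\psi(s)}2\Big)\Big(\frac{n_k}n-\frac1d\Big)+\frac{\psi(s)}{2n}X_k .
\end{equation}
The first term is nonnegative for $k\in F$. Given the classes, $F$ is fixed and the $X_k$ are independent sums of independent random signs. So the second term, at the selected $k$, has nonnegative conditional expectation.

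If $d=2$, then $\ell$ is bounded by a constant and the selected class has $n_k/n-1/2=|n_1/n-1/2|$. By Khintchine's inequality this has expectation at least $c/\sqrt n$, and the first term of \eqref{eq:gap} gives the claim.

Now let $d\ge32$. A binomial variable with mean at least $1$ is at least its mean with probability at least $1/4$. This is proved in \cite{gm} for mean above $1$, and it is immediate for mean $1$. Thus $\E|F|\ge d/4$, which implies $\P(|F|\ge d/8)\ge1/8$. At most one class has $n_k>n/2$. So on this event at least $d/16\ge2$ of the sums $X_k$ with $k\in F$ have at least $n/2$ terms.

The maximum of $K$ independent sums of $j\ge7$ random signs has expectation at least $c\sqrt{j\log K}$ when $2\le K\le e^{j/3}$; see \cite{op} for large $K$ and use Khintchine's inequality for bounded $K$. By Jensen's inequality, additional terms can only increase this expectation. Since $d\le n\le e^{n/6}$, we obtain
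\[
\E\max_{k\in F}X_k\ge c\sqrt{n\log(d/16)}\ge c'\sqrt{n\ell}
\]
for a universal $c'>0$. The second term of \eqref{eq:gap} gives the claim.\qed

\section{Excess Risk}\label{app:excess}
\subsection{Proof of Theorem \ref{thm:eu} (Upper Bound)}
Theorem \ref{thm:cu} gives $\exc\le\opt+\gen\le\opt+11Lr$. It remains to prove the bound with $\beta r^2$. Let $w^*$ minimize $R$ over $\mc W$, and define
\[
b(w,z)=f(w,z)-f(w^*,z)-\ip{\nabla f(w^*,z)}{w-w^*}.
\]
Write $B$ and $B_S$ for its population and empirical means. Since $\ip{\nabla R(w^*)}{w-w^*}\ge0$ on $\mc W$,
\[
R(w)-R(w^*)\le2\big(R_S(w)-R_S(w^*)\big)+2\ip{\nabla R(w^*)-\nabla R_S(w^*)}{w-w^*}+B(w)-2B_S(w).
\]
At $w=A(S)$, the first two terms have expectations at most $2\opt$ and $2LD/\sqrt n$. With $\bar\omega=4LH\sqrt\ell$, it therefore suffices to show
\begin{equation}\label{eq:fast}
\E\sup_{\mc K_H(S)}(B-2B_S)\le C\,\frac{\beta\bar\omega^2+LD}n .
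\end{equation}

On $\mc W$ we have $0\le b\le2LD$. The function $b(\cdot,z)$ is nonnegative and $\beta$-smooth on $\R^d$. Hence $\|\nabla b\|^2\le2\beta b$, and $\sqrt b$ is $\sqrt{\beta/2}$-Lipschitz. This gives
\begin{equation}\label{eq:self}
|b(w,z)-b(u,z)|^2\le\beta\|w-u\|^2\big(b(w,z)+b(u,z)\big).
\end{equation}
Put $b_i=b(\cdot,z_i)$, $b_i'=b(\cdot,z_i')$ and $Q=\sum_i(b_i+b_i')$. Then $2\sum_i(b_i'-2b_i)=3\sum_i(b_i'-b_i)-Q$. Both $Q$ and $\mc K=\mc K_H(S,S')$ are unchanged when $z_i$ and $z_i'$ are exchanged. Symmetrizing as in Lemma \ref{lem:transfer}, we obtain
\[
\E\sup_{\mc K_H(S)}(B-2B_S)\le\frac1{2n}\E\sup_{\mc K}(X-Q),\qquad X=3\sqrt{\pi/2}\sum_ig_i(b_i'-b_i).
\]

Condition on $(S,S')$. On the set $\{w\in\mc K:Q(w)\le q\}$, inequality \eqref{eq:self} and $9\pi/2<16$ give
\[
\E(X(w)-X(u))^2\le64\beta q\|w-u\|^2,\qquad\E X(w)^2\le32LDq .
\]
Let $q_0=1024\max\{\beta\bar\omega^2,LD\}$ and $q_j=2^jq_0$. Let $M_j$ be the supremum of $X$ over $\{w\in\mc K:Q(w)\le q_j\}$, omitting any $j$ for which this set is empty. Sudakov--Fernique and Theorem \ref{thm:width} give $\E M_j\le8\sqrt{\beta q_j}\,\bar\omega\le q_j/4$. By Gaussian concentration,
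\[
\E(M_j-q_j/2)_+\le\int_{q_j/4}^\infty e^{-t^2/(64LDq_j)}\,dt\le128LD\,e^{-2^j}.
\]
For $w\in\mc K$, let $j\ge0$ be minimal with $Q(w)\le q_j$. Then $Q(w)\ge(q_j-q_0)/2$, so $X(w)-Q(w)\le q_0/2+(M_j-q_j/2)_+$. Summing over $j$ gives $\E\sup_{\mc K}(X-Q)\le q_0/2+128LD$, which proves \eqref{eq:fast}.\qed

\subsection{Proof of Theorem \ref{thm:el} (Lower Bound)}
\paragraph{The problem.} Let $\mc W\subset\R^n$ be the centered ball of radius $D/2$, and set
\[
\alpha=\min\Big\{\frac L3,\frac{D\sqrt n}{4H}\Big\},\qquad\varrho=\frac{\alpha H}{\sqrt n}\in\Big[\frac{r_0}4,\frac D4\Big],\qquad M=\lfloor e^{n/2304}\rfloor .
\]
Choose a set $\mc U\subset\{\pm n^{-1/2}\}^n$ of $M$ vectors whose pairwise inner products are at most $1/24$ in absolute value. Such a set exists because, by Hoeffding's inequality, a random pair violates the condition with probability at most $2e^{-n/1152}$. Define $q$ by $(1-q)^n=M^{-1/2}$. For $n\ge n_0$ we have $q\ge c$.

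An example is $z=(x,\xi)$. Here $x=\sigma e_a$, with a uniform sign $\sigma$ and an independent uniform index $a\in[n]$. Independently, $\xi\subseteq\mc U$ contains each vector independently with probability $q$. Let
\[
f(w,z)=-\alpha\ip wx+\psi(\dist(w,V_\xi)),\qquad V_\xi=\{w:\ \ip uw\le\varrho/12\text{ for all }u\in\xi\}.
\]
This problem lies in $\mc C^L_\beta$. Since $\E x=0$, we have $R(w)=\E\psi(\dist(w,V_\xi))\ge0=R(0)$.

\paragraph{The order.} The rule finds the first $u\in\mc U$ that belongs to none of $\xi_1,\dots,\xi_n$. It moves the examples with $s_i\triangleq\operatorname{sign}\ip u{x_i}=1$ to the front, keeping the original order within each of the two groups. If no such $u$ exists, which has probability $(1-M^{-1/2})^M\le e^{-\sqrt M}$, it keeps the original order. Relabel the examples in the chosen order and put
\[
y_k=\frac{\alpha H}n\sum_{i\le k}x_i,\qquad0\le k\le n .
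\]

\paragraph{A good event.} Condition on the sets $\xi_i$, and suppose that $u$ exists. Before relabeling, the signs $s_i$ and the indices $a_i$ are independent and uniform. Condition also on the signs, which fixes the order. For $u'\in\mc U\setminus\{u\}$, the variables $\sqrt n\ip{u'}{x_i}\in\{\pm1\}$ are independent, with means $s_i\ip u{u'}\le1/24$. Hoeffding's inequality gives $\P(\ip{u'}{y_k}>\varrho/12)\le e^{-n/1152}$. The union of these events over $u'$ and $k$ has probability at most $ne^{-n/2304}$.

Next, $\|\sum_{i\le k}x_i\|^2\le n+2J$ for all $k$, where $J$ counts the pairs $i<j$ with $a_i=a_j$. The indicators of these pairs are pairwise independent, so $J$ has mean and variance at most $n/2$. By Chebyshev's inequality, $J\le3n/2$ with probability at least $1-1/(2n)$. In that case $\|y_k\|\le2\varrho\le D/2$ for all $k$.

Thus for $n\ge n_0$ there is an event $\mc G$ of probability at least $1-1/n$ on which $u$ exists, $\|\frac1n\sum_ix_i\|\le2/\sqrt n$, and every $y_k$ lies in the convex set $V=\mc W\cap\bigcap_iV_{\xi_i}$. On $V$ the gradient of the $i$-th training loss is $-\alpha x_i$. By induction, on $\mc G$ the iterates follow the polygon with vertices $y_0,y_m,y_{2m},\dots,y_n$, taking $Tm/n$ equal steps along each edge. In particular $\bar w\in V$.

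\paragraph{Optimization error.} On $\mc G$, the Huber terms of the training losses vanish at $\bar w$, and they are nonnegative everywhere. Hence
\[
R_S(\bar w)-\min_{\mc W}R_S\le\alpha D\Big\|\frac1n\sum_ix_i\Big\|\le\frac{2LD}{3\sqrt n}.
\]
Outside $\mc G$ this difference is at most $LD$. So $\opt\le LD/\sqrt n$ for $n\ge n_0$.

\paragraph{Excess risk.} With probability at least $1/2-1/n$, the event $\mc G$ holds and at least half of the signs $s_i$ equal $1$. In that case $\ip u{y_k}=\frac\varrho n\sum_{i\le k}s_i$ is concave in $k$ and is at least $\frac\varrho n\min\{k,n-k\}$. So the sequence $\ip u{w_t}$, $1\le t\le T+1$, is concave and nonnegative. It is at least $\varrho/3$ at the vertex $y_k$ with $k=m\lfloor n/(2m)\rfloor$.

This sequence therefore dominates a tent function of height $\varrho/3$ that vanishes at $t=1$ and $t=T+1$. The values of that tent sum to $T\varrho/6$, so $\ip u{\bar w}\ge\varrho/6$. A fresh example has $u\in\xi$ with probability $q$, and then $\dist(\bar w,V_\xi)\ge\varrho/12$. By \eqref{eq:psi},
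\[
\exc\ge\Big(\frac12-\frac1n\Big)q\,\psi\Big(\frac\varrho{12}\Big)\ge c\min\{Lr_0,\beta r_0^2\},
\]
as claimed.\qed

\end{document}
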